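# Sharp Disturbance Set Requirements for Lagrangian Underapproximation of Reach Sets of Discrete-Time Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gleason, Vinod, and Oishi showed that an $N$-step robust reach-avoid set lies inside the stochastic $\beta$-level-set when its disturbance set has probability $\beta^{1/N}$. We determine how far this requirement can be relaxed for Gaussian noise. For Lipschitz nonlinear systems, we find the exact worst-case guarantee when the safe set is tightened by a given margin. At zero margin, the original requirement is optimal. For linear systems with only a terminal constraint, a much weaker requirement suffices and no margin is needed. If the spectral radius is at most one and the disturbance set has probability at least $1-\varepsilon$, the worst-case failure probability in dimension $n$ is $\min\{1,\ \varepsilon N,\ \varepsilon(n+n^2/\log\log(1/\varepsilon))\}$, up to absolute constants, for $\varepsilon\le1/16$. A chain of integrators attains this order. If exactly one eigenvalue lies outside the unit circle and has modulus $a$, the threshold is $\varepsilon=N^{-(a-1)/(a+1)+o(1)}$.

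## I. Introduction

A stochastic reach-avoid level-set consists of the states from which a controller can, with probability at least $\beta$, keep a system safe and bring it to a target at time $N$. Dynamic programming characterizes these sets [3], but is rarely tractable beyond a few dimensions. Gleason, Vinod, and Oishi [1] underapproximate them by robust reach-avoid sets, which are computed by set operations [4]. They require the disturbance set $\mathcal E$ to have probability $\beta^{1/N}$. For Gaussian noise, $\mathcal E$ therefore grows without bound with the horizon.

Later work added target tubes and multiple disturbance sets, with the same exponent $1/N$ [2]. The robust recursion has also been made more scalable [5] and applied to precision landing [6]. The closest alternative is the set-erosion method of Liu, Jafarpour, and Chen [7]. It verifies a noise-free system on a tightened safe set, with a tightening that grows with the dimension and, for non-contracting systems, at least as $\sqrt N$. It is also known that bounded inputs can keep a Lyapunov stable linear system bounded in mean square [8]. These results do not identify how much probability $\mathcal E$ must carry.

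In this paper, we answer that question for three classes of systems with Gaussian noise. Our main contributions are:

- a) the exact worst-case guarantee for Lipschitz nonlinear systems with a margin on the safe set (Theorem 1);
- b) matching upper and lower bounds for linear systems with spectral radius at most one and only a terminal constraint (Theorem 2), which show that on long horizons $N$ can be replaced in the exponent by a quantity of order $n^2/\log\log n$, and in the worst case by nothing smaller;
- c) power laws for unstable linear systems with only a terminal constraint, with matching exponents when there is one unstable eigenvalue (Theorem 3).

In b) and c), the recursion of [1] is unchanged and is simply run with a smaller disturbance set.

The argument in [1] counts every sample outside $\mathcal E$ as a failure. We instead pass the nearest point of $\mathcal E$ to the robust policy and cancel the remainder over later steps. Running a controller on an auxiliary state is standard in tube-based control [9], and projected disturbances are used in [10]. We also use Lindley's recursion [11] and Gaussian isoperimetry [12]. Lemma 2 is a weighted form of a construction of Halász [13], used for exponential sums by Kós [14]; see also [15]. Lemma 5 follows the known constructions in [16], [17]. The product of the unstable eigenvalues enters as it does in minimum-energy stabilization [18].

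Section II states the problems. Section III constructs the controller, and Section IV proves the guarantees. Section V gives the examples that establish the lower bounds, and Section VI concludes.

## II. Problem Statement

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $\oplus$ and $\ominus$ for the Minkowski sum and difference, and $t_+=\max\{t,0\}$. Logarithms are natural. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The hazard rate $\Phi'/\bar\Phi$ is increasing, and
$$t\le \Phi'(t)/\bar\Phi(t)\le t+1/t,\qquad t>0. \tag{1}$$

### A. System formulation

Consider
$$x_{k+1}=f(x_k,u_k)+w_k, \tag{2}$$
where $x_k\in\mathbb R^n$, $f$ is continuous, $u_k$ lies in a nonempty compact set $\mathcal U$, and the $w_k$ are independent with law $\mathbb P_w=\mathcal N(0,I_n)$. Any nonsingular covariance is reduced to $I_n$ by a change of coordinates, and Lipschitz constants refer to these coordinates. The linear case is
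$$x_{k+1}=Ax_k+Bu_k+w_k. \tag{3}$$
If $A$ has eigenvalues $\lambda_1,\dots,\lambda_n$, counted with multiplicity, we set
$$\varrho(A)=\max_i|\lambda_i|,\qquad \mu(A)=\prod_i\max\{1,|\lambda_i|\}.$$
The safe set $\mathcal K$, target set $\mathcal T$, and disturbance set $\mathcal E$ are closed. They need not be convex.

### B. Robust reach-avoid sets

The sets $\mathcal D_k=\mathcal D_k(\mathcal T,\mathcal K,\mathcal E)$ of [1] are given by $\mathcal D_0=\mathcal T$ and
$$\mathcal D_k=\{x\in\mathcal K:\ \exists u\in\mathcal U,\ f(x,u)\in\mathcal D_{k-1}\ominus\mathcal E\}.$$
They are closed, and the admissible inputs form a compact-valued map with closed graph. Hence there are Borel laws $\nu_k$ with $f(x,\nu_k(x))\in\mathcal D_{N-k-1}\ominus\mathcal E$ for all $x\in\mathcal D_{N-k}$ [19, Prop. 7.33].

### C. Stochastic reach-avoid level-sets

Let $V(x)$ be the supremum, over Borel history-dependent policies, of the probability that $x_0,\dots,x_{N-1}\in\mathcal K$ and $x_N\in\mathcal T$ when $x_0=x$. Markov policies give the same value [3], [19]. The level-set is $\mathcal L_N(\beta)=\{x:V(x)\ge\beta\}$. By [1, Thm. 4],
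$$V(x)\ge\mathbb P_w(\mathcal E)^N\qquad\text{for }x\in\mathcal D_N(\mathcal T,\mathcal K,\mathcal E). \tag{4}$$

Our linear examples all have the following form. Given $A$ and a compact convex set $\mathcal E=-\mathcal E$, take
$$B=I_n,\qquad\mathcal U=A\mathcal E,\qquad\mathcal T=\mathcal E. \tag{5}$$
The input $u=-Ax$ shows that $0\in\mathcal E\subseteq\mathcal D_N$ whenever $\mathcal K\supseteq\mathcal E$.

If $\mathcal K=\mathcal E$ in (5), each step succeeds with conditional probability at most $\mathbb P_w(\mathcal E)$, by Anderson's inequality [20]. Thus (4) holds with equality, for every $A$. A general improvement of (4) must therefore treat the safe set differently. We either tighten it by a margin or impose it at fewer times.

### D. Problem statements

For system (3) with $\mathcal K=\mathbb R^n$, define the worst-case failure probability
$$\Delta_N(A,\varepsilon)=\sup\{1-V(x):\ \mathbb P_w(\mathcal E)\ge1-\varepsilon,\ x\in\mathcal D_N(\mathcal T,\mathbb R^n,\mathcal E)\}.$$
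The supremum is over $B,\mathcal U,\mathcal T,\mathcal E$, and $x$. The condition $\mathbb P_w(\mathcal E)\ge1-\varepsilon$ guarantees $\mathcal D_N\subseteq\mathcal L_N(\beta)$ for all these data exactly when $\Delta_N(A,\varepsilon)\le1-\beta$. The function $\Delta_N$ is nondecreasing in $\varepsilon$, and (4) gives $\Delta_N\le N\varepsilon$.

**Problem 1.** For Lipschitz systems (2), find the best guarantee on $\mathcal D_N(\mathcal T,\mathcal K\ominus m\mathbb B,\mathcal E)$ in terms of $\mathbb P_w(\mathcal E)$, the Lipschitz constant, $N$, and $m$.

**Problem 2.** Determine the order of $\sup\{\Delta_N(A,\varepsilon):A\in\mathbb R^{n\times n},\ \varrho(A)\le1\}$.

**Problem 3.** For $\varrho(A)>1$, bound the rate at which $\varepsilon$ must decrease with $N$.

## III. Disturbance Filtering for Robust Policies

### A. Projection onto the disturbance set

A *filter* is a sequence of corrections $c_k\in\mathbb R^n$, each a Borel function of $w_0,\dots,w_{k-1}$. Let $v_k$ be the lexicographically first point of $\mathcal E$ nearest to $w_k+c_k$. Define the *overflow*
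$$o_k=w_k+c_k-v_k.$$
Given $x_0\in\mathcal D_N$, we apply the inputs generated by
$$u_k=\nu_k(\hat x_k),\qquad \hat x_{k+1}=f(\hat x_k,u_k)+v_k,\qquad\hat x_0=x_0. \tag{6}$$
This policy is admissible, since past disturbances can be recovered from past states and inputs. Because $v_k\in\mathcal E$, the auxiliary state always satisfies $\hat x_k\in\mathcal D_{N-k}$.

**Lemma 1.** *Let $\mathbb P_w(\mathcal E)\ge\Phi(r)$. For every filter and every $y\ge0$,*
$$\mathbb P(|o_k|>y\mid w_0,\dots,w_{k-1})\le\bar\Phi(r+y-|c_k|). \tag{7}$$
*On an extended probability space, there are independent standard normal variables $\xi_k$ such that, almost surely,*
$$|o_k|\le(|c_k|+\xi_k-r)_+. \tag{8}$$

*Proof.* The Gaussian isoperimetric inequality [12] states that $\mathbb P_w(\mathcal E)\ge\Phi(r)$ implies $\mathbb P_w(\mathcal E\oplus y\mathbb B)\ge\Phi(r+y)$. Among sets of a given $\mathcal N(0,I_n)$ measure, a half-space minimizes the $\mathcal N(c,I_n)$ measure, by the Neyman–Pearson lemma. Hence $w+c\in\mathcal E\oplus y\mathbb B$ with probability at least $\Phi(r+y-|c|)$. This is (7).

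Apply to $|o_k|$ its conditional distribution function given the past, with independent randomization at atoms. The result $U_k$ is uniform on $(0,1)$ and independent of the past, including earlier randomizations. Moreover, $|o_k|$ equals its own conditional $U_k$-quantile. By (7), that quantile is at most $(|c_k|+\Phi^{-1}(U_k)-r)_+$. Set $\xi_k=\Phi^{-1}(U_k)$. ∎

### B. Overflow cancellation for linear systems

Here it is convenient to count backward. *Step $s$* is time $N-s$, and we write $w_{(s)}=w_{N-s}$, and similarly for $u,v,c,o$. A disturbance at step $s$ reaches the terminal state through $A^{s-1}$. Given weights $\omega_s>0$, define
$$F_s=\omega_sA^{s-1},\qquad W_s=\sum_{t=1}^sF_tF_t^\top,\qquad\|y\|_s^2=y^\top W_s^{-1}y.$$
For $s\ge1$, the matrix $W_s$ is positive definite because $F_1=\omega_1I_n$. The next lemma bounds its growth using only the eigenvalues of $A$.

**Lemma 2.** *Let $d\ge1$ be an integer, $\delta\ge0$, and $s>nd$. If $\omega_s\le e^{\delta i}\omega_{s-i}$ for $1\le i\le nd$, then*
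$$W_s\preceq M^2W_{s-1},\qquad M=\mu(A)\,e^{n\delta}(1+2/d)^n.$$

*Proof.* Let $\lambda\ne0$ be an eigenvalue of $e^\delta A$. Put $a=\max\{1,|\lambda|\}$, $t=2/d$, and $b=a(1+t)$. The function
$$\frac{1-bz}{1-z/b}=1-(b^2-1)\sum_{j\ge1}(z/b)^j$$
has modulus $b$ on the unit circle. Its Fejér mean
$$h(z)=1-(b^2-1)\sum_{j=1}^d\Big(1-\frac j{d+1}\Big)(z/b)^j$$
therefore satisfies $|h|\le b$ on the closed unit disk. At $z=1/a$, extending the sum to all $j\ge1$ can only decrease it. Summing the resulting series gives
$$h(1/a)\le\frac{ab}{ab-1}\left(\frac{b^2-1}{(d+1)(ab-1)}-t\right)\le0.$$
The last inequality holds because
$$\frac{b^2-1}{ab-1}=1+t+\frac t{ab-1}\le2+t=(d+1)t.$$
Since $h(0)=1$, there is a zero $z_0\in(0,1/a]$ of $h$. The polynomial $h(z_0\lambda z)$ equals $1$ at $0$, vanishes at $1/\lambda$, and is bounded by $b$ on the unit circle.

Let $q(z)=1+\sum_{i=1}^{nd}q_iz^i$ be the product of these polynomials over all nonzero eigenvalues. Parseval's identity gives $\sum_{i\ge1}|q_i|^2\le M^2-1$. The characteristic polynomial of $e^\delta A$ divides $z^{nd}q(1/z)$, so the Cayley–Hamilton theorem gives
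$$F_s=-\sum_{i=1}^{nd}q_i\,e^{-\delta i}\frac{\omega_s}{\omega_{s-i}}F_{s-i}.$$
By Cauchy–Schwarz, $|F_s^\top\theta|^2\le(M^2-1)\,\theta^\top W_{s-1}\theta$ for every $\theta\in\mathbb R^n$. ∎

**Lemma 3.** *Let $1\le L<N$, and suppose $W_s\preceq M_s^2W_{s-1}$ for $L<s\le N$. Put*
$$G_s=\sqrt{M_s^2-1},\qquad \rho_s=\sum_{t=s+1}^N\frac{G_t|o_{(t)}|}{\omega_t}\quad(s\ge L).$$
*There is a filter for (3) such that*
$$|c_{(s)}|\le\frac{G_s}{M_s+1}\,\omega_s\rho_s\quad(s>L),\qquad |c_{(s)}|\le\omega_s\rho_L\quad(s\le L), \tag{9}$$
*and $x_N=\hat x_N$ whenever $o_{(1)}=\dots=o_{(L)}=0$.*

*Proof.* Let $y_s=\sum_{t>s}A^{t-1}(w_{(t)}-v_{(t)})$. Then $y_N=0$, $y_0=x_N-\hat x_N$, and
$$y_{s-1}=y_s+A^{s-1}(o_{(s)}-c_{(s)}).$$
For $s>L$, put
$$H=W_{s-1}^{-1/2}F_s,\qquad Q=(I+HH^\top)^{1/2},\qquad\eta=Q^{-1}W_{s-1}^{-1/2}y_s.$$
Then $\|H\|\le G_s$ and $|\eta|=\|y_s\|_s$. Choose
$$c_{(s)}=\omega_sH^\top(Q+I)^{-1}\eta.$$
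Since $HH^\top(Q+I)^{-1}=Q-I$, we have $y_s-A^{s-1}c_{(s)}=W_{s-1}^{1/2}\eta$. Thus
$$\|y_{s-1}\|_{s-1}\le\|y_s\|_s+G_s|o_{(s)}|/\omega_s,$$
and $\|y_s\|_s\le\rho_s$ for all $s\ge L$. A singular value $g$ of $H$ gives the singular value $g/(\sqrt{1+g^2}+1)\le G_s/(M_s+1)$ of $H^\top(Q+I)^{-1}$. This proves the first bound in (9).

For $s\le L$, choose $c_{(s)}=\omega_sF_s^\top W_L^{-1}y_L$. Since $F_sF_s^\top\preceq W_L$, the second bound holds. Also $\sum_{s\le L}A^{s-1}c_{(s)}=y_L$, so $y_0=\sum_{s\le L}A^{s-1}o_{(s)}$. ∎

## IV. Sharp Underapproximation of Stochastic Level-Sets

### A. Lipschitz nonlinear systems

For independent standard normal $\xi_k$, define the scalar chain
$$Y_0=0,\qquad Y_{k+1}=(aY_k+\xi_k-r)_+,$$
and let
$$p_N(a,r,m)=\mathbb P(Y_1,\dots,Y_{N-1}\le m,\ Y_N=0).$$
We allow $m=\infty$ when $\mathcal K=\mathbb R^n$, in which case $\mathcal K\ominus m\mathbb B=\mathbb R^n$.

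**Theorem 1.** *Suppose $|f(x,u)-f(y,u)|\le a|x-y|$ for all $x,y,u$. Let $m\ge0$ and $\mathbb P_w(\mathcal E)\ge\Phi(r)$. Then*
$$\mathcal D_N(\mathcal T,\mathcal K\ominus m\mathbb B,\mathcal E)\subseteq\mathcal L_N\big(p_N(a,r,m)\big).$$
*For every $a,r,m,N$, there is a scalar system for which the inclusion fails at every higher level.*

*Proof.* Use (6) for the tightened safe set, with $c_k=f(x_k,u_k)-f(\hat x_k,u_k)$. Then $x_{k+1}-\hat x_{k+1}=o_k$ and $|c_k|\le a|x_k-\hat x_k|$. By (8) and induction, $|x_k-\hat x_k|\le Y_k$. Since $\hat x_k\in\mathcal K\ominus m\mathbb B$ for $k<N$ and $\hat x_N\in\mathcal T$, the inclusion follows.

For sharpness, take $f(x,u)=a(x-r)_+$, $\mathcal E=\mathcal T=(-\infty,r]$, and $\mathcal K=\{x:x\le r+m\}$. The state $x_0=r$ lies in the robust set. The process $(x_k-r)_+$ has the law of $Y_k$, so $V(x_0)=p_N(a,r,m)$. ∎

Theorem 1 solves Problem 1, and $m=0$ recovers (4). For $a\le1$ and $r>0$, each $Y_k$ is stochastically dominated by the maximum of a random walk with $\mathcal N(-r,1)$ increments. Since $\mathbb E e^{2r(\xi_k-r)}=1$, Doob's inequality and a union bound give
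$$p_N(a,r,m)\ge1-\sum_{j\ge1}\bar\Phi(r\sqrt j)-Ne^{-2rm}.$$
For example, $N=1000$, $r=2$, and $m=3$ give a guarantee above $0.96$ in every dimension. For a set of probability $\Phi(2)$, the bound (4) is about $10^{-10}$.

### B. Linear systems with spectral radius at most one

This class includes integrator chains and the Clohessy–Wiltshire–Hill dynamics. Their Lipschitz constants can exceed one, so Theorem 1 does not give a horizon-independent bound.

**Theorem 2.** *There are absolute constants $C_1,C_2>0$ such that, for all $n,N\ge1$ and $0<\varepsilon\le1/16$,*
$$C_1\min\{1,\varepsilon N^*\}\ \le\sup_{A\in\mathbb R^{n\times n},\ \varrho(A)\le1}\Delta_N(A,\varepsilon)\ \le\ C_2\min\{1,\varepsilon N^*\},$$
*where*
$$N^*=\min\Big\{N,\ n+\frac{n^2}{\log\log(1/\varepsilon)}\Big\}.$$

The lower bound is proved in Section V-A. For the upper bound, we show that overflows before the last $O(N^*)$ steps are almost always cancelled. The difficulty is that each correction makes further overflows more likely.

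*Proof of the upper bound.* By enlarging $C_2$, we may assume that $\ell=\log(1/\varepsilon)$ exceeds any fixed absolute constant. We may also assume $n\ge4$, by appending unconstrained states with zero dynamics. Put
$$r=\Phi^{-1}(1-\varepsilon)\ge1,\qquad L=\lceil40n+40n^2/\log\ell\rceil\le20n^2.$$
Since $\Delta_N\le\min\{1,N\varepsilon\}$, it suffices to show $\Delta_N\le3L\varepsilon$ when $N>L$ and $L\varepsilon\le1$. The latter condition implies
$$n\le\varepsilon^{-1/2}\sqrt{\log\ell}. \tag{10}$$

*Step 1: the filter.* Take $\omega_s=s^n$. For $s>L$, let $d=\lfloor s/(2n)\rfloor\ge s/(4n)$ and $\delta=2n/s$. For $i\le nd\le s/2$, we have $(1-i/s)^{-n}\le e^{\delta i}$. By Lemma 2, we can apply Lemma 3 with $M_s=e^{10n^2/s}$. Define
$$g_s=e^{20n^2/\max\{s,L\}}-1,\qquad X_s=r|o_{(s)}|,$$
$$S_s=\sum_{t=s+1}^N(s/t)^nX_t,\qquad Z_s=g_sS_s.$$
The sequence $g_s$ is nonincreasing, $g_s=G_s^2$ for $s>L$, and $g_L\ge1$. Hence (9) gives $r|c_{(s)}|\le Z_s$ for every $s$.

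We will use the bounds
$$g_s\le\sqrt\ell,\qquad g_s\le40n^2/s\ \ \text{if }s\ge20n^2,\qquad sg_s\le40n^2\sqrt\ell. \tag{11}$$
Also, $s^ng_s$ is nondecreasing. Indeed, $g_s$ is constant for $s\le L$, and for real $s>L$ its logarithmic derivative is at least $-(1+20n^2/s)/s\ge-n/s$. It follows that
$$Z_{s-1}\le Z_s+g_sX_s. \tag{12}$$

*Step 2: tails of the overflow.* By (1), the hazard rate is at least $r$ on $[r,\infty)$ and at most $2r$ on $(-\infty,r]$. Thus (7) gives, for $x\ge0$,
$$\mathbb P(X_s>x\mid\text{past})\le\bar\Phi\Big(r+\frac{x-Z_s}r\Big)\le\varepsilon e^{2Z_s-x}. \tag{13}$$
Let $z^*=\ell/10$, so that $e^{2z^*}=\varepsilon^{-1/5}$. Let $J_s$ be the indicator of the event that $Z_t\le z^*$ for all $t\ge s$. It is determined before step $s$, and $J_N=1$.

By (13), $J_tX_t$ has conditional tail at most $\varepsilon^{4/5}e^{-x}$. Its conditional mean is therefore at most $\varepsilon^{4/5}$. Its conditional moment generating function at $\lambda\in[0,1/2]$ is at most $\exp(2\lambda\varepsilon^{4/5})$. When $J_s=1$, we have $X_t=J_tX_t$ for all $t>s$. Since $\sum_{t>s}(s/t)^n\le2s/n$, we obtain
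$$\mathbb E[J_sS_s]\le2\varepsilon^{4/5}s/n,\qquad\mathbb E[J_se^{S_s/2}]\le\exp(2\varepsilon^{4/5}s/n).$$
By (10) and (11), for large $\ell$ these imply
$$e^{2z^*}\mathbb E[J_sZ_s]\le80\sqrt{\ell\log\ell}\;\varepsilon^{1/10}\le\varepsilon^{1/20},\qquad\mathbb E[J_se^{S_s/2}]\le e^{s/n^2}. \tag{14}$$

*Step 3: the failure events.* By Lemma 3, $x_N\notin\mathcal T$ requires one of the following:

- (i) $J_s=1$ and $X_s>0$ for some $s\le L$;
- (ii) $J_s=1$ and $J_{s-1}=0$ for some $s\ge2$.

Since $z^*\ge1$, a nonnegative convex function $F$ on $[0,z^*]$ satisfies
$$F(z)\le F(0)+zF(z^*). \tag{15}$$
By (13)–(15), event (i) at a given $s$ has probability at most $\varepsilon\,\mathbb E[J_se^{2Z_s}]\le2\varepsilon$.

By (12), event (ii) at $s$ requires $X_s>(z^*-Z_s)/g_s\ge0$. By (13), its probability is at most $\varepsilon b_s$, where
$$b_s=\mathbb E\Big[J_s\exp\Big(2Z_s-\frac{z^*-Z_s}{g_s}\Big)\Big].$$
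For $s<320n^2$, we use (11), (14), and (15) to get
$$b_s\le e^{-\sqrt\ell/10}+\varepsilon^{1/20}\le1/\ell.$$
For $s\ge320n^2$, we halve the nonnegative term $(z^*-Z_s)/g_s$ and use (11) and (14):
$$b_s\le e^{2z^*-z^*/(2g_s)}\,\mathbb E[J_se^{S_s/2}]\le\exp\Big(\frac\ell5-\frac{\ell s}{800n^2}+\frac s{n^2}\Big)\le\exp\Big(-\frac{\ell s}{3200n^2}\Big).$$
Thus $\sum_sb_s\le3520n^2/\ell\le L$. The failure probability is at most $2L\varepsilon+L\varepsilon$. ∎

**Corollary 1.** *There is an absolute constant $C_3>0$ with the following property. Consider (3) with $\mathcal K=\mathbb R^n$, $\varrho(A)\le1$, and $n\ge16$, and let $\beta\in(0,1)$. If*
$$\mathbb P_w(\mathcal E)\ge1-C_3(1-\beta)\frac{\log\log n}{n^2},$$
*then $\mathcal D_N\subseteq\mathcal L_N(\beta)$ for every $N$. For each fixed $\beta$, the order $(\log\log n)/n^2$ is optimal as $n\to\infty$.*

*Proof.* Let $\varepsilon=C_3(1-\beta)(\log\log n)/n^2$ with $C_3=\min\{1,1/(2C_2)\}$. Then $\varepsilon\le1/n$, so $N^*\le2n^2/\log\log n$, and Theorem 2 gives $\Delta_N\le1-\beta$. Optimality is proved in Section V-A. ∎

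In every dimension, $N^*\le2n^2$. Under the hypotheses $\mathcal K=\mathbb R^n$ and $\varrho(A)\le1$, the chi-squared ellipsoid of [1] can therefore be chosen once for all horizons.

The upper bound also extends to target tubes [2] that constrain the state at only $j$ times. We restart the filter after each such time. The true and auxiliary states then agree at all $j$ times, except with probability at most $C_2j\varepsilon N^*$.

### C. Unstable systems

For $a\ge1$, let $\varphi(a)=(a-1)/(a+1)$.

**Theorem 3.** *Fix $A$ and $\alpha>0$, and let $N\to\infty$.*

- *(a) If $\alpha>\varphi(\mu(A))$, then $\Delta_N(A,N^{-\alpha})\to0$.*
- *(b) If $\varrho(A)>1$ and $\alpha<\varphi(\varrho(A))$, then $\Delta_N(A,N^{-\alpha})\to1$.*
- *(c) Fix $a\ge1$ and let $\bar\Phi(r)=N^{-\alpha}$. Then $p_N(a,r,\infty)$ tends to $1$ if $\alpha>\varphi(a)$, and to $0$ if $\alpha<\varphi(a)$.*

This solves Problem 3. Since $\varphi<1$, the rate $\varepsilon\asymp1/N$ required by (4) can be improved by a power of $N$ for every fixed $A$, when only the terminal state is constrained. The thresholds in (a) and (b) coincide when $A$ has one unstable eigenvalue. Together with Theorem 2, part (b) shows that a horizon-independent $\varepsilon>0$ exists exactly when $\varrho(A)\le1$.

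The proof uses a scalar estimate.

**Lemma 4.** *Fix $M>1$, $\gamma\in(0,1)$, and $\alpha>\varphi(M)$. Let $\bar\Phi(r)=N^{-\alpha}$, and define*
$$\zeta_0=0,\qquad\zeta_{k+1}=\gamma\zeta_k+(M-1)(\gamma\zeta_k+\xi_k-r)_+,$$
*with independent standard normal $\xi_k$. For each fixed $L$, $\zeta_{N-L}/r\to0$ in probability as $N\to\infty$.*

*Proof.* Put $\tau=\sqrt{\varphi(M)}$ and $\psi(z)=r^2-(r-z)_+^2$, which is nondecreasing. We claim that
$$\psi\big(z+(M-1)(z+\xi-r)_+\big)\le\psi(z)+\tau^2\xi^2. \tag{16}$$
Write $y=r-z$. The claim is immediate if $\xi\le y$ or $y\le\tau|\xi|$. Otherwise, since $M-1=\tau\sqrt{M^2-1}$, Cauchy–Schwarz gives
$$(M-1)\xi+\sqrt{y^2-\tau^2\xi^2}\le My.$$
The updated value $My-(M-1)\xi$ of $y$ is thus at least $\sqrt{y^2-\tau^2\xi^2}$, which proves (16).

Choose $\eta,\lambda\in(0,1/2)$ with $2\lambda(1-2\eta)\alpha>\tau^2$. For $z\in[\eta r,(1-\eta)r]$, we have $\psi(z)-\psi(\gamma z)\ge br^2$, where $b=2(1-\gamma)\eta^2$.

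Suppose the chain first exceeds $(1-\eta)r$ at time $k+j$, and let $k$ be the last earlier time with $\zeta_k\le\eta r$. Summing (16) gives
$$\tau^2\sum_{i=k}^{k+j-1}\xi_i^2\ge r^2\big(1-2\eta+(j-1)b\big).$$
By Chernoff's bound, this inequality has probability at most
$$(1-2\lambda)^{-j/2}\exp\big(-\lambda r^2(1-2\eta+(j-1)b)/\tau^2\big).$$
Since $r^2=(2\alpha+o(1))\log N$, the sum over $j\ge1$ and $k<N$ tends to zero. So the chain stays at most $(1-\eta)r$ up to time $N$ with probability tending to one.

For fixed $j$, the $j$ variables $\xi_i$ preceding time $N-L$ are all at most $\eta r$ with probability tending to one. On both events, $\zeta_{N-L}\le\gamma^jr$. As $j$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 3.* (a) Choose $\delta>0$ and $d$ so that $M=\mu(A)e^{n\delta}(1+2/d)^n$ satisfies $\varphi(M)<\alpha$. Apply Lemmas 2 and 3 with $\omega_s=e^{\delta s}$ and $L=nd$. Put $\tau=\sqrt{\varphi(M)}$, $\gamma=e^{-\delta}$, and $z_s=\tau\omega_s\rho_s$. For $s>L$,
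$$|c_{(s)}|\le z_s,\qquad z_{s-1}=\gamma\big(z_s+(M-1)|o_{(s)}|\big).$$
By (8) and induction, $z_s\le\gamma\zeta_{N-s}$ for $s\ge L$. For $s\le L$, (9) gives $|c_{(s)}|\le z_L/\tau$. By (7), the failure probability is at most
$$\mathbb P(\zeta_{N-L}>\tau r/2)+L\bar\Phi(r/2).$$
This bound does not depend on $B,\mathcal U,\mathcal T,\mathcal E$, and it tends to zero by Lemma 4.

(b) This is proved in Section V-B.

(c) If $\alpha>\varphi(a)$, choose $M>a$ with $\varphi(M)<\alpha$, and put $\gamma=a/M$. Then
$$Y_{k+1}\le\gamma Y_k+\big(\gamma(M-1)Y_k+\xi_k-r\big)_+,$$
so $(M-1)Y_k\le\zeta_k$. Lemma 4 gives $Y_{N-1}/r\to0$ in probability, and hence $\mathbb P(Y_N=0)\to1$. If $\alpha<\varphi(a)$, Theorem 1 for the scalar system $A=a$ gives $p_N\le1-\Delta_N(a,N^{-\alpha})$, and (b) applies. ∎

## V. Examples

Both examples use (5) with $\mathcal K=\mathbb R^n$ and $x_0=0\in\mathcal D_N$. Their input, target, and disturbance sets are compact and convex. The bounds hold for every policy.

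### A. Chain of integrators

We need a polynomial that equals one at the origin and is small at many positive integers.

**Lemma 5.** *Let $\kappa\ge1$ and $1\le L\le\max\{n,n^2/(400\kappa)\}$ be integers. There is a real polynomial $P$ of degree less than $n$ with*
$$P(0)=1,\qquad\sum_{j=1}^{L-1}|P(j)|\le e^{-\kappa/2}.$$

*Proof.* If $L\le n$, take $P(x)=\prod_{i=1}^{L-1}(1-x/i)$. Otherwise $\kappa<n/400$. Put $d=\lceil e\sqrt{L/\kappa}\rceil$. The identity
$$K(L\sin^2t)=\Big(\frac{\sin dt}{d\sin t}\Big)^2$$
defines a polynomial $K$ of degree $d-1$ with $K(0)=1$. On $(0,L]$, it satisfies $0\le K(x)\le L/(d^2x)\le\kappa/(e^2x)$. Take
$$P(x)=K(x)^{\kappa+2}\prod_{i=1}^\kappa(1-x/i).$$
Its degree is at most $\kappa+3e\sqrt{\kappa L}<n$, and it vanishes at $1,\dots,\kappa$. For $\kappa<j\le L$, the product has modulus $\binom{j-1}\kappa\le(ej/\kappa)^\kappa$, so $|P(j)|\le e^{-\kappa}\kappa^2/j^2$. These terms sum to at most $\kappa e^{-\kappa}\le e^{-\kappa/2}$. ∎

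*Proof of the lower bound in Theorem 2.* By monotonicity in $\varepsilon$, and after adjusting $C_1$, we may assume $\varepsilon\le1/50$. Define $R$ by $4\bar\Phi(R)=\varepsilon$, so that $R>2.5$. Put
$$\kappa=\lceil2\log(3R^2)\rceil=O(\log\log(1/\varepsilon)).$$
Let $L\le N$ and $P$ be as in Lemma 5.

Let $A$ have ones on the diagonal and superdiagonal, and zeros elsewhere. For small $\eta>0$, take
$$w_k\sim\mathcal N\big(0,\operatorname{diag}(\eta^2,\dots,\eta^2,1)\big),\qquad\mathcal E=[-\sqrt\eta,\sqrt\eta]^{n-1}\times[-R,R].$$
Rescaling to identity covariance preserves $\varrho(A)=1$. By (1), $\bar\Phi(2R)\le e^{-R^2}\bar\Phi(R)$. Hence, for small $\eta$,
$$\mathbb P(w_k\notin\mathcal E)\le\varepsilon,\qquad\mathbb P(w_k\notin2\mathcal E)\le\varepsilon e^{-R^2}.$$

Let $e_n$ be the last coordinate vector. The entries of $A^je_n$ are $\binom ji$ for $0\le i<n$, and these span the polynomials in $j$ of degree less than $n$. For each $s\le L$, we can therefore choose $\theta_s$ with
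$$\theta_s^\top A^je_n=P(s-1-j)\qquad\text{for all }j\ge0.$$

Suppose $x_N\in\mathcal E$ and the last $L$ disturbances lie in $2\mathcal E$. From
$$x_N=A^{s-1}x_{N-s+1}+\sum_{t=1}^{s-1}A^{t-1}(u_{(t)}+w_{(t)})$$
and $\mathcal U=A\mathcal E$, we obtain
$$A^{s-1}x_{N-s+1}\in A^{s-1}\mathcal E\oplus\bigoplus_{j=0}^{s-2}3A^j\mathcal E.$$
As $\eta\to0$, the support function of the right side at $\pm\theta_s$ tends to
$$R+3R\sum_{j=1}^{s-1}|P(j)|\le R+1/R.$$
For small $\eta$, it follows that
$$|\theta_s^\top A^{s-1}x_{N-s+1}|\le R+2/R\qquad\text{for all }s\le L. \tag{17}$$

Given the history and the input at time $N-s$, the variable inside the absolute value is Gaussian with variance at least $P(0)^2=1$. Whatever its mean, it violates (17) with conditional probability at least
$$2\bar\Phi(R+2/R)\ge2e^{-4}\bar\Phi(R)\ge\varepsilon/110.$$
Here we used (1) to bound the hazard rate by $2R$ on $[R,R+2/R]$. Conditioning successively gives
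$$V(0)\le(1-\varepsilon/110)^L+L\varepsilon e^{-R^2}. \tag{18}$$

Now take
$$L=\big\lfloor\min\{N,\ 1/\varepsilon,\ \max\{n,n^2/(400\kappa)\}\}\big\rfloor.$$
Since $L\varepsilon\le1$ and $e^{-R^2}\le1/440$, (18) gives $1-V(0)\ge L\varepsilon/440$. This is at least an absolute constant times $\min\{1,\varepsilon N^*\}$. ∎

*Proof of optimality in Corollary 1.* Fix $\beta$, and put $\varepsilon=C(\log\log n)/n^2$ and $L=\lceil110\varepsilon^{-1}\log(2/\beta)\rceil$. Here $\kappa=O(\log\log n)$, so $L\le n^2/(400\kappa)$ if $C=C(\beta)$ is large enough and $n$ is large. For every $N\ge L$, (18) gives $V(0)\le\beta/2+o(1)<\beta$ as $n\to\infty$. ∎

### B. System with an unstable mode

*Proof of Theorem 3(b).* Take the chi-squared ellipsoid of [1], $\mathcal E=R\mathbb B$, with probability $1-N^{-\alpha}$. As $n$ is fixed, $R^2=(2\alpha+o(1))\log N$.

Let $a=\varrho(A)>1$. Choose a complex unit row vector $z$ with $zA=\lambda z$ and $|\lambda|=a$. For a phase $t\in[0,2\pi)$, define
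$$\theta_j=\operatorname{Re}(e^{it}\lambda^{-j}z),\qquad\sigma_1=\sum_{j\ge0}|\theta_j|,\qquad\sigma_2=\sum_{j\ge0}|\theta_j|^2.$$
Then $\theta_jA=\theta_{j-1}$. The average of $|\theta_j|^2$ over $t$ is $a^{-2j}/2$, so $\sigma_2$ has average $\tfrac12(1-a^{-2})^{-1}$. By Minkowski's inequality, $\sigma_1^2$ has average at most $\tfrac12(1-a^{-1})^{-2}$. The ratio of these two numbers is $\varphi(a)$. Since $\sigma_1$ vanishes for at most two phases, we can fix $t$ with
$$\sigma_2\ge\varphi(a)\,\sigma_1^2>0. \tag{19}$$

For $k<N$, the dynamics give
$$\theta_{N-1-k}\,x_N=\theta_0(Ax_k+u_k)+\sum_{j=0}^{N-1-k}\theta_jw_{k+j}+\sum_{j=1}^{N-1-k}\theta_ju_{k+j}.$$
Every $u\in A\mathcal E$ satisfies $|\theta_ju|\le R|\theta_{j-1}|$. If $x_N\in\mathcal E$, the left side and the last sum therefore have total modulus at most $R\sigma_1$.

Put $J=\lceil\log N\rceil$. With probability $1-o(1)$, all $N$ disturbances have norm at most $\log N$. The disturbance terms with $j\ge J$ then contribute at most $1$, for large $N$. On this event, $x_N\in\mathcal E$ implies
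$$\Big|\theta_0(Ax_k+u_k)+\sum_{j<J}\theta_jw_{k+j}\Big|\le R\sigma_1+1$$
for every multiple $k$ of $J$ with $k+J\le N$.

Given the history and the input at time $k$, the variable inside the absolute value is Gaussian with variance $\sigma_2-o(1)$. By (19), it violates the inequality with conditional probability at least $N^{-\alpha/\varphi(a)-o(1)}$, whatever its mean. The blocks are disjoint, so
$$V(0)\le\big(1-N^{-\alpha/\varphi(a)-o(1)}\big)^{\lfloor N/J\rfloor}+o(1).$$
This tends to zero when $\alpha<\varphi(a)$. ∎

## VI. Conclusion

For Gaussian noise, the exponent $1/N$ of [1] is optimal when the safe set is imposed at every step without a margin. With a margin, a scalar chain gives the exact worst-case guarantee for Lipschitz systems. For linear systems with only a terminal constraint, the requirement is independent of the horizon exactly when the spectral radius is at most one. In that case, for fixed $\beta$ and long horizons, the worst-case effective horizon has order $n^2/\log\log n$.

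Several questions remain open. The constants in Theorem 2 are not optimized, and its lower bound uses a box, so a better dependence on $n$ may hold for the chi-squared ellipsoid. Theorem 3 leaves a gap when there are several unstable eigenvalues. Non-Gaussian noise would require a replacement for Lemma 1.
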